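# Convergence rates of maximization algorithms with a fixed angle test

Claude

*Autonomous unpublished manuscript*

## Abstract

A search direction is often replaced by the gradient if the cosine of the angle between the two is below a fixed tolerance $\gamma$. The cost of this test is examined when $\gamma$ is too large for the condition number $\xi$ of the problem. For the conjugate gradient algorithm with exact line searches on quadratic functions of $p\ge3$ variables, with $\gamma\le1/2$ and $\gamma^2\xi\ge73$, the worst limiting error factor per iteration is $\exp(-C/\xi)$, up to a relative error $O(1/(\gamma^2\xi))$ in the exponent. The constant $C$ is explicit and has order $\gamma^{-2}/\min(p,1/\gamma)$. For the Newton-Raphson algorithm near a nondegenerate maximum of a thrice continuously differentiable function, with imperfect line searches that prefer unit steps, the exact threshold on $\gamma$ for superlinear convergence is found. It exceeds $3^{-1/2}$ for every $\xi$.

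*Keywords:* angle test, conjugate gradient algorithm, restarts, Newton-Raphson algorithm, imperfect line search

## Introduction

Let a real function $f$ on an open convex subset of $R^p$ have maximizer $x$. Consider approximations $y_{t+1}=y_t+\alpha_ts_t$, $t\ge0$, and write $g_t=\nabla f(y_t)$. In the algorithms of Haberman (n.d.), a method such as conjugate gradients or Newton-Raphson proposes a candidate direction $d_t$. The candidate is accepted, so that $s_t=d_t$, if

$$d_t'g_t\ge\gamma|d_t||g_t|. \tag{1}$$

Otherwise it is rejected, and $s_t=g_t$. The multiplier $\alpha_t>0$ must satisfy

$$f(y_{t+1})-f(y_t)\ge\gamma_1\alpha_t|s_t'g_{t+1}|. \tag{2}$$

Here $\gamma_1>1$ and $0<\gamma<1$, with $\gamma$ written for Haberman's $\gamma_2$. Haberman proves that $y_t\to x$ if $f$ is strictly pseudoconcave on a compact upper level set whose interior contains $y_0$.

The rates then quoted are those of the unmodified methods, and they presuppose that the test does not interfere. If $\xi$ is the condition number of $-\nabla^2f(x)$, the relevant restriction is the Kantorovich bound $\gamma<2\xi^{1/2}/(\xi+1)$. This bound is presumably intended by the printed condition $\gamma_2<(\xi+1)^2/(4\xi)$, which excludes no tolerance. However, $\gamma$ is chosen before $\xi$ is known. How fast are the algorithms if the bound fails?

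Section Conjugate Gradients answers this question for quadratic functions and exact line searches, with $p\ge3$, $\gamma\le1/2$, and $\gamma^2\xi\ge73$. The worst limiting error factor per iteration lies between $\exp[-C/(\xi-37\gamma^{-2})]$ and $\exp[-C/(\xi+9\gamma^{-2})]$, where

$$C=\min_{2\le k\le p-1}\ \frac1k\left[\frac1{\gamma^2}+\frac{2(k-1)^2}{1-2\gamma^2}\right]. \tag{3}$$

That section also shows that, for $p\ge4$, the Kantorovich bound is the exact threshold for finite termination. Section Newton-Raphson shows that the corresponding threshold for superlinear convergence of that algorithm does not approach 0 as $\xi$ increases. The tools common to both sections are in section The Quadratic Model.

Nocedal and Wright (1999, section 3.2) warn that angle tests may impede fast convergence on ill-conditioned problems. Di Serafino et al. (2020) obtain quadratic convergence of a safeguarded Newton method if the limiting tolerance is sufficiently small. Shanno (1985) restarts conjugate gradients by an angle test with a variable tolerance, and Chan–Renous-Legoubin and Royer (2022) give complexity bounds for related restart rules on nonconvex functions. Das Gupta et al. (2023) treat worst-case rates without restarts. Restarts at fixed intervals are studied by Forsythe (1968) and Colbrook et al. (2026). In the present case the iterates determine the restart times, and no sharp rate appears to have been given.

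## The Quadratic Model

Assume throughout that $y_t\to x$, that $f$ is thrice continuously differentiable near $x$, and that $H=-\nabla^2f(x)$ is positive-definite. The iteration stops if $y_t=x$. Let $H$ have extreme eigenvalues $\ell<L$, and let

$$\xi=L/\ell,\qquad \rho=\frac{\xi-1}{\xi+1},\qquad e_t=x-y_t,\qquad \|z\|=(z'Hz)^{1/2}.$$

Then $g_t=He_t+O(|e_t|^2)$ and $2[f(x)-f(y_t)]=\|e_t\|^2+O(|e_t|^3)$. The quadratic model is the case without remainders. For $z\neq0$, the Kantorovich inequality states that

$$\psi(z)=\frac{(z'Hz)^2}{|z|^2|Hz|^2}\ge1-\rho^2=\frac{4\xi}{(\xi+1)^2}. \tag{4}$$

Let $\theta_t=\alpha_ts_t'Hs_t/(s_t'g_t)$. In the model, an exact line search has $\theta_t=1$, and Equation 2 reads $1-\theta_t/2\ge\gamma_1|1-\theta_t|$. Equivalently,

$$\theta_*\le\theta_t\le1+\epsilon,\qquad \theta_*=1-\frac1{2\gamma_1-1},\qquad \epsilon=\frac1{2\gamma_1+1}. \tag{5}$$

For general $f$, the Hessian on the segment from $y_t$ to $y_{t+1}$ is $-H+o(1)$. Hence $\theta_t$ is bounded, its limit points satisfy Equation 5, and $\theta_t\to1$ for exact line searches.

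## Conjugate Gradients

All line searches in this section are exact, so that Equation 2 holds for every $\gamma_1$. Let $s_0=g_0$ and $d_t=g_t+\tau_ts_{t-1}$, where $\tau_t$ is either the Polak-Ribière coefficient $(g_t-g_{t-1})'g_t/|g_{t-1}|^2$ or the Fletcher-Reeves coefficient $|g_t|^2/|g_{t-1}|^2$.

On a quadratic function, both choices give the ordinary conjugate gradient algorithm, restarted at each rejection. Call the steps from one start or restart to the next a *cycle*, and number them from 0.

The following facts about the ordinary algorithm are standard (Hestenes & Stiefel, 1952; Shewchuk, 1994). The gradients are orthogonal, the steps are $H$-orthogonal, and $y_k$ minimizes $\|x-y\|$ over the affine hull of $y_0,\dots,y_k$. The squared cosine between $d_k$ and $g_k$ is

$$c_k=|g_k|^{-2}/\Sigma_k,\qquad \Sigma_k=\sum_{j=0}^k|g_j|^{-2}. \tag{6}$$

The Chebyshev bound is $\|e_k\|\le\|e_0\|/\cosh(k\eta)$, where $\eta=\log[(\xi^{1/2}+1)/(\xi^{1/2}-1)]\ge2\xi^{-1/2}$.

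### The Gain in a Cycle

Let $p\ge3$ and $\gamma\le1/2$. For $0<a<1/2$, define

$$S_k(a)=\frac1a+\frac{2(k-1)^2}{1-2a}=2k^2+\frac{(1-2ka)^2}{a(1-2a)}. \tag{7}$$

Thus $C$ is the minimum of $S_k(\gamma^2)/k$ for $2\le k\le p-1$. Let

$$K=\frac1{2\gamma^2}\ge2,\qquad m=\min(p-1,C/2),\qquad \nu=\frac{C}{\xi+Cm}.$$

**Lemma 1.** *If $1\le k\le p-1$ and $0<a\le\gamma^2$, then $S_k(a)\ge Ck$. Any minimizing $k$ in Equation 3 satisfies $k\le K$ and $k\le m$. In addition, $Cm\le9\gamma^{-2}$.*

*Proof.* For $k=1$, $S_1(a)\ge2K\ge K+K/(K-1)=S_2(\gamma^2)/2\ge C$.

For $2\le k\le K$, the convex function $S_k$ is minimized at $1/(2k)\ge\gamma^2$, so that $S_k(a)\ge S_k(\gamma^2)\ge Ck$.

For $k>K$, let $k_0=\lfloor K\rfloor$. Then $2\le k_0<k$, and Equation 7 gives

$$S_{k_0}(\gamma^2)=2k_0^2+2(K-k_0)^2/(K-1)\le2k_0^2+2.$$

Thus $C\le2k_0+1<2k\le S_k(a)/k$. In particular, a minimizing $k$ is at most $K$. It is at most $m$ because $Ck=S_k(\gamma^2)\ge2k^2$.

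Finally, let $k_1=\lceil K^{1/2}\rceil\ge2$. If $k\le k_1$, then $S_k(\gamma^2)\le2K+4(k-1)^2\le6K$. If $p-1\le k_1$, it follows that $Cm\le S_{p-1}(\gamma^2)\le6K$. Otherwise $C\le6K^{1/2}$ and $Cm\le C^2/2\le18K=9\gamma^{-2}$. $\square$

The next lemma shows that a rejection certifies a large gradient. That gradient forces a large gain both in the step before the rejection and in the step after it. Equation 8 in the proof is a form of the classical chain-sequence inequality for tridiagonal matrices (Chihara, 1978).

**Lemma 2.** *Consider $k\ge1$ ordinary conjugate gradient steps on a quadratic function, with $g_0,\dots,g_k$ nonzero. Let $E_j=\|e_j\|^2$.*

*(a) $\ell E_k\le c_k|g_k|^2$.*

*(b) If $k>m$, or if both $\ell E_0\le\gamma^2|g_0|^2$ and $c_k\le\gamma^2$, then $\log(\|e_0\|/\|e_k\|)\ge\nu k$.*

*Proof.* By orthogonality, $k\le p-1$, and the gradient at $\bar y=\Sigma_k^{-1}\sum_{j\le k}|g_j|^{-2}y_j$ has squared length $1/\Sigma_k$. Hence

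$$\ell E_k\le\ell\|x-\bar y\|^2\le1/\Sigma_k=c_k|g_k|^2,$$

which is (a).

For (b), first let $k\le m$, and put $v=\sum_{j<k}(-1)^j(y_{j+1}-y_j)$. The steps are $H$-orthogonal, so that $v'Hv=E_0-E_k$. Also,

$$Hv=g_0+2\sum_{0<j<k}(-1)^jg_j+(-1)^kg_k.$$

Because $|Hv|^2\le Lv'Hv$,

$$L(E_0-E_k)\ge|g_0|^2+4\sum_{0<j<k}|g_j|^2+|g_k|^2. \tag{8}$$

Let $w_j=\ell E_k/|g_j|^2$. By (a), $\sum_{j\le k}w_j\le1$ and $w_k\le\gamma^2$. Because $E_k\le E_0$, also $w_0\le\gamma^2$. Let $a=(w_0+w_k)/2$. Division of Equation 8 by $\ell E_k$, the Cauchy-Schwarz inequality, and Lemma 1 give

$$\xi\left(\frac{E_0}{E_k}-1\right)\ge\frac2a+\frac{4(k-1)^2}{1-2a}=2S_k(a)\ge2Ck.$$

Concavity of the logarithm then yields

$$\log(E_0/E_k)\ge(k/m)\log(1+2Cm/\xi). \tag{9}$$

If $k>m$, then $m=C/2$. The Chebyshev bound and convexity of $\log\cosh$ give

$$\log(E_0/E_k)\ge(k/m)\log\cosh^2(m\eta)\ge(k/m)\log(1+4m^2/\xi),$$

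which is again Equation 9. The inequality $\log(1+z)\ge z/(1+z/2)$, $z\ge0$, completes the proof. $\square$

### Cycles That Repeat

Slow examples are built from tridiagonal matrices. Let $\delta_0,\dots,\delta_k$ be the coordinate vectors of $R^{k+1}$.

**Lemma 3.** *Let $H$ be positive-definite and tridiagonal, with negative entries next to the diagonal, and let $H$ be unchanged by reversal of the indices $0,\dots,k$. Let $z$ satisfy $z_0=1$ and $(Hz)_j=0$ for $j<k$. Start the ordinary algorithm at $g_0=\delta_0$. Then*

$$c_j=z_j^2\Big/\sum_{i\le j}z_i^2,\qquad 1\le j\le k.$$

*If $c_j>\gamma^2$ for $0<j<k$ and $c_k<\gamma^2$, then every cycle of the algorithm with the angle test has length $k$ and divides $\|e_t\|$ by $|z_k|$.*

*Proof.* By induction, $y_j-y_0$ is in the span of $\delta_0,\dots,\delta_{j-1}$. Thus $g_j$ is in the span of $\delta_0,\dots,\delta_j$, and orthogonality makes it a multiple of $\delta_j$. For $j\le k$, $z'(g_0-g_j)=z'H(y_j-y_0)=0$. Therefore $g_j=\delta_j/z_j$, and Equation 6 gives $c_j$. Under the stated inequalities, the first restart occurs at $g_k=\delta_k/z_k$. By symmetry, each later cycle is a rescaled mirror image of its predecessor. $\square$

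### The Worst-Case Rate

The bound of Lemma 2 and the examples of Lemma 3 have the same leading constant.

**Theorem 1.** *Let $p\ge3$ and $\gamma\le1/2$, let line searches be exact, and let $C$ be defined by Equation 3.*

*(a) For every quadratic $f$ on $R^p$ with condition number $\xi$, every $y_0$, and every $t\ge0$,*

$$\|e_t\|\le\exp\left(2-\frac{Ct}{\xi+9\gamma^{-2}}\right)\|e_0\|.$$

*(b) If $\gamma^2\xi\ge73$, then a quadratic $f$ on $R^p$ with condition number $\xi$ and a point $y_0$ exist such that*

$$\lim_{t\to\infty}\|e_t\|^{1/t}\ge\exp\left(-\frac{C}{\xi-37\gamma^{-2}}\right).$$

*Proof.* For (a), assume that $e_t\ne0$. Each completed cycle after the first begins and ends with a rejection. Lemma 2(a), applied to the preceding cycle, shows that Lemma 2(b) applies. Such a cycle reduces $\log\|e\|$ by at least $\nu$ per step.

The first cycle and the unfinished last cycle either do likewise or have at most $m$ steps. No step increases $\|e\|$, so each of these two cycles falls short by at most $m\nu\le1$. By Lemma 1, $\nu\ge C/(\xi+9\gamma^{-2})$, and (a) follows.

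For (b), let $k$ be a minimizer in Equation 3. It suffices to work in $R^{k+1}$, for extra coordinates can be given eigenvalues in $[\ell,L]$ and zero initial errors. Let

$$h=\frac1{\xi-1},\qquad \zeta=4hCk,\qquad a=\gamma^2\exp(-\zeta).$$

By Lemma 1, $\zeta\le36h\gamma^{-2}\le1/2$.

Define masses $\pi_0=\pi_k=a$ and $\pi_j=(1-2a)/(k-1)$ for $0<j<k$. Their sum is 1. Let $\pi_j^*=\pi_j$ if $j$ is 0 or $k$, and let $\pi_j^*=\pi_j/2$ otherwise. For $0\le j<k$, let $r_j=1/\pi_j^*+1/\pi_{j+1}^*$. Then $\sum_jr_j=2S_k(a)$.

Define the symmetric tridiagonal matrix $J$ by

$$z'Jz=\sum_{j<k}(u_{j+1}-u_j)^2/r_j,\qquad z_j=\pi_j^{1/2}u_j.$$

Constant $u$ shows that the smallest eigenvalue of $J$ is 0. By the Cauchy-Schwarz inequality,

$$(u_{j+1}-u_j)^2/r_j\le\pi_j^*u_j^2+\pi_{j+1}^*u_{j+1}^2,$$

with equality for all $j$ if $u_j=(-1)^j/\pi_j^*$. Summation shows that the largest eigenvalue is 1. Thus $H=hI+J$ has condition number $\xi$, and it has the form required in Lemma 3.

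Write the vector of Lemma 3 as $z_j=(\pi_j/a)^{1/2}u_j$. Summation of the equations that define it gives

$$u_0=1,\qquad u_{j+1}-u_j=hr_j\sum_{i\le j}\pi_iu_i.$$

Hence $u_j$ increases in $j$, and $u_{j+1}\le u_j(1+hr_j\Pi_j)$, where $\Pi_j=\sum_{i\le j}\pi_i$. Because $r_j=r_{k-1-j}$ and $\Pi_j+\Pi_{k-1-j}=1$, the sum $\sum_jr_j\Pi_j$ equals $S_k(a)$. Therefore

$$\log u_k\le hS_k(a)\le hCk\exp(\zeta)<\zeta/2. \tag{10}$$

Now $c_j=\pi_ju_j^2/\sum_{i\le j}\pi_iu_i^2$. For $0<j<k$, monotonicity of $u_j$ and the bound $k\le K$ give

$$c_j\ge\pi_j\ge(1-2\gamma^2)/(K-1)=2\gamma^2.$$

For $j=k$, Equation 10 gives $c_k\le au_k^2<\gamma^2$. By Lemma 3, $\|e_t\|^{1/t}\to u_k^{-1/k}$. Finally, Equation 10 implies that

$$\frac{\log u_k}k\le\frac{C}{(\xi-1)(1-\zeta)}\le\frac C{\xi-37\gamma^{-2}}.\qquad\square$$

Up to absolute constant factors, $C$ is the minimum over $2\le k\le p-1$ of $k+1/(k\gamma^2)$. In case (b), the worst-case number of iterations per digit therefore has order

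$$\gamma^2\xi\min(p,1/\gamma).$$

If $\gamma\to0$ with $p\ge1/\gamma$, then $C\sim2^{3/2}/\gamma$.

The examples are not isolated. In dimension $k+1$, both $g_0$ and $g_{2k}$ are orthogonal to $g_k,Hg_k,\dots,H^{k-1}g_k$, so that they are parallel, as in Forsythe (1968). The tests in the first two cycles are decided by strict inequalities. Hence the same pattern of restarts, with nearly the same rate, occurs on an open set of pairs $(H,y_0)$ in that dimension.

### Finite Termination

In this subsection, $\gamma$ is any number in $(0,1)$.

**Theorem 2.** *Let line searches be exact. If $\gamma^2\le4\xi/(\xi+1)^2$, then the algorithm reaches $x$ within $p$ steps on every quadratic with condition number at most $\xi$. If $\gamma^2>4\xi/(\xi+1)^2$ and $p\ge4$, then it converges only linearly for some such quadratic and some $y_0$.*

*Proof.* In the ordinary algorithm, $\alpha_jHd_j=g_j-g_{j+1}$, $d_j'g_{j+1}=0$, and $|g_j-g_{j+1}|\ge|g_j|$. Thus $c_j\ge\psi(d_j)$. In the first case, Equation 4 excludes all rejections.

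In the second case, choose $\sigma<\rho$ slightly larger than $(1-\gamma^2)^{1/2}$, so that

$$1-\sigma^2<\gamma^2<1/(1+\sigma^2).$$

Let $b=\sigma(1-\sigma^2)^{1/2}$. Let $H$ be the 4 by 4 tridiagonal matrix with diagonal $(1+\sigma^2,1-\sigma^2,1-\sigma^2,1+\sigma^2)$ and adjacent entries $(-b,-\zeta,-b)$, where $\zeta>0$. As $\zeta\to0$, its eigenvalues approach $1\pm\sigma$, so that its condition number is eventually below $\xi$.

In Lemma 3,

$$z_1=\frac{1+\sigma^2}b>\frac1\sigma,\qquad z_2=\frac{1-\sigma^2}{b\zeta},\qquad \frac{z_3}{z_2}\to\frac{(1-\sigma^2)^{1/2}}\sigma.$$

Thus $c_1>1/(1+\sigma^2)$, $c_2\to1$, and $c_3\to1-\sigma^2$. For small $\zeta$, the lemma gives an unending sequence of cycles of length 3 with a constant error factor. Extra coordinates are added as before. $\square$

### Functions That Are Not Quadratic

For general $f$, add the customary rule that the algorithm also restarts whenever a cycle has lasted $p$ steps. This rule has no effect on quadratic functions. Without the angle test, it gives $p$-step quadratic convergence (Cohen, 1972). With the test, the worst limiting rate is the linear rate of Theorem 1, for the examples in part (b) still apply and the following bound holds.

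**Theorem 3.** *Let $p\ge3$ and $\gamma\le1/2$. With exact line searches and the added restart rule, any $f$ that satisfies the standing assumptions has*

$$\limsup_{t\to\infty}\|e_t\|^{1/t}\le\exp[-C/(\xi+9\gamma^{-2})].$$

*Proof.* Assume that no $y_t$ is $x$. Let cycle $i$ have length $k_i\le p$, and let $G_i\ge0$ be the decrease of $\frac12\log[f(x)-f(y_t)]$ over that cycle. Fix $0<\nu'<\nu$. The claim is that, for all large $i$, either $G_i\ge\nu'k_i$ or $G_{i-1}\ge2p\nu$.

Otherwise, take a subsequence of violations along which $k_{i-1}$ and $k_i$ are constant. Divide all errors in the two cycles by the length of the first one, and refine the subsequence so that this first error converges. Because $G_{i-1}$ and $G_i$ are bounded, the rescaled errors stay away from 0. By continuity of the update formulas, they converge to two consecutive runs of the ordinary algorithm on the quadratic model, with all gradients nonzero.

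Both lengths are therefore less than $p$. Hence both cycles ended in rejections, and both limiting runs end with a squared cosine at most $\gamma^2$. Lemma 2 gives $\lim G_i\ge\nu k_i$, a contradiction.

A late cycle with $G_i<\nu'k_i$ falls short by at most $p\nu$, and its predecessor has a surplus of at least $p\nu$. Summation over cycles, followed by the limit $\nu'\to\nu$, proves the result. $\square$

## Newton-Raphson

Near $x$, the candidate is now $d_t=[-\nabla^2f(y_t)]^{-1}g_t=e_t+O(|e_t|^2)$. Line searches are subject only to Equation 2, except that an accepted candidate is used with $\alpha_t=1$ whenever that value satisfies Equation 2. Let $\bar\epsilon=\min(\epsilon,\rho^2)$, and define $\Gamma>0$ by

$$\Gamma^2=\frac{(1-\bar\epsilon)^2}{1+\rho^2-2\bar\epsilon}. \tag{11}$$

Because $\rho<1$,

$$\Gamma^2>\frac{1-\epsilon}2=\frac{\gamma_1}{2\gamma_1+1}>\frac13.$$

### The Threshold

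In the model, the candidate at error $e$ is rejected if $\psi(e)<\gamma^2$. The following lemma shows that each resulting gradient step increases the bounded quantity $Q(e)=|e|^2/\|e\|^2$. It is a discrete analogue of the familiar monotonicity of the Rayleigh quotient under gradient flow.

**Lemma 4.** *In the quadratic model, let $\psi(e)\le\gamma^2<\Gamma^2$, and let a gradient step that satisfies Equation 5 take $e$ to $e_+$. Then $e_+\neq0$ and*

$$Q(e_+)-Q(e)\ge\theta_*(1-\epsilon)(\gamma^{-2}-\Gamma^{-2})/L.$$

*Consequently, the number of consecutive steps of this kind is at most*

$$N=\left\lfloor\frac{\xi-1}{\theta_*(1-\epsilon)(\gamma^{-2}-\Gamma^{-2})}\right\rfloor. \tag{12}$$

*Proof.* If $\epsilon\ge\rho^2$, then $\Gamma^2=1-\rho^2$, and Equation 4 shows that no such $e$ exists. Let $\epsilon<\rho^2$. Because $\psi(e)<1$, $e$ is not an eigenvector of $H$, and $e_+\ne0$.

Scale $H$ so that $\ell+L=2$, and put $\kappa=1-\rho^2$. Write

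$$M_j=e'H^je,\qquad \psi=\psi(e),\qquad q=M_2/M_1,\qquad b=M_2^2/(M_1M_3)\le1.$$

The matrix $H^2-2H+\kappa I$ is negative-semidefinite, so that $\kappa M_0\le2M_1-M_2$ and $M_3\le2M_2-\kappa M_1$. Equivalently,

$$1/\psi\le q(2-q)/\kappa,\qquad b\ge q^2/(2q-\kappa).$$

The number $q_0=\kappa/(1-\epsilon)$ is in $[\kappa,1)$ and satisfies $q_0(2-q_0)/\kappa=\Gamma^{-2}$. The first inequality therefore forces $q>q_0$. Because $q^2/(2q-\kappa)$ increases for $q\ge\kappa$, the second gives $b\ge\kappa/(1-\epsilon^2)$.

The multiplier is $\alpha=\theta M_2/M_3\ge\theta_*/L$. With $u=\theta b$,

$$|e_+|^2=M_0(1-2u\psi+u^2\psi),\qquad \|e_+\|^2=M_1[1-(2-\theta)u].$$

Since $Q(e)u\psi=\alpha$, it follows that

$$Q(e_+)-Q(e)=\alpha\,\frac{\|e\|^2}{\|e_+\|^2}\left[\frac{2-\theta}\psi-2+\theta b\right].$$

The bracket decreases in $\theta$. At $\theta=1+\epsilon$ it is at least

$$\frac{1-\epsilon}\psi-2+\frac\kappa{1-\epsilon}=(1-\epsilon)(\psi^{-1}-\Gamma^{-2}).$$

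Because $\|e_+\|\le\|e\|$, the first assertion follows. The second holds because $1/L\le Q\le1/\ell$. $\square$

**Theorem 4.** *Let the standing assumptions and the line search rules of this section hold.*

*(a) If $\gamma<\Gamma$, then eventually at most $N$ consecutive candidates are rejected, and $|e_{t+N+1}|=O(|e_t|^2)$.*

*(b) If $\gamma>\Gamma$, then every quadratic with condition number $\xi$ has a start and multipliers that satisfy Equation 2 for which all candidates are rejected and $|e_t|=\rho^t|e_0|>0$.*

*Proof.* For (a), suppose that the candidates at $t,\dots,t+N$ are rejected for infinitely many $t$. Along a subsequence, $e_t/|e_t|$ and $\theta_t,\dots,\theta_{t+N}$ converge. By induction on $j$, $e_{t+j}/|e_t|$ converges to a nonzero iterate of gradient ascent on the model. This iterate has $\psi\le\gamma^2$ for $0\le j\le N$, and the limiting steps satisfy Equation 5. Lemma 4 is contradicted.

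Near $x$, the unit step along an accepted candidate satisfies Equation 2, for the left side is $\|e_t\|^2/2+O(|e_t|^3)$ and the right side is $O(|e_t|^3)$. This step gives $|e_{t+1}|=O(|e_t|^2)$. No step decreases $f$, and (a) follows.

For (b), scale $H$ so that its extreme eigenvalues are $1\mp\rho$. Let $g_0$ have squared components $(1\mp\bar\epsilon/\rho)/2$ along corresponding unit eigenvectors and no other components. Then

$$g_0'Hg_0=1+\bar\epsilon,\qquad g_0'H^{-1}g_0=\frac{1-\bar\epsilon}{1-\rho^2},\qquad g_0'H^{-2}g_0=\frac{1+\rho^2-2\bar\epsilon}{(1-\rho^2)^2}.$$

Thus $\psi(e_0)=\Gamma^2$, and the candidate is rejected. The multiplier 1 has $\theta=1+\bar\epsilon$, so that it satisfies Equation 2. It multiplies the two components by $\pm\rho$, and the situation repeats. $\square$

### The Delay Between Accepted Steps

If $\gamma\le1/2$, then Equation 12 gives $N\le6\gamma^2\xi/\theta_*$. For fixed $\gamma_1$, this bound has the correct order, and the delay can recur forever. Define the R-order of convergence to be $\liminf_t[\log(1/|e_t|)]^{1/t}$. By Theorem 4, it is at least $2^{1/(N+1)}$.

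**Theorem 5.** *Let $p\ge3$, $\gamma\le1/2$, and $\gamma^2\xi\ge100$. A cubic polynomial $f$, strictly concave on a ball about $x$ and with condition number $\xi$, and a start exist with the following property. If gradient steps use exact line searches, then $x$ is never reached, more than $\gamma^2\xi/200$ rejections follow each accepted candidate, and the R-order is at most $2^{200/(\gamma^2\xi)}$.*

*Proof.* It suffices to take $p=3$. Let

$$\lambda=10\gamma^{-2}\le\xi/10,\qquad H=\operatorname{diag}(1,\lambda,\xi),\qquad v=(\lambda^{-1/2},1,1)'.$$

First apply exact gradient ascent to the model, with initial gradient $v$ and errors $\hat e_j$. At any step, let $(G_1,G_2,G_3)'$ be the gradient and let $\omega_i=G_i^2/\sum_nG_n^2$. Let $\mu$ and $D$ be the mean and variance of the eigenvalues under these weights. The step multiplies the gradient by $I-H/\mu$, and it does not decrease $D$ (Akaike, 1959).

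Initially, $D\ge\omega_3(1-\omega_3)(\xi-\lambda)^2>3\xi^2/16$. Because $D\le\mu(\xi-\mu)$, every step has $\xi/4<\mu<3\xi/4$. Hence $\omega_3<3/4$, while $G_1$ and $G_2$ remain positive. In particular, $|G_3|<3^{1/2}(G_1+G_2)$, and

$$v'\hat e_j\ge(G_1+G_2)(1/\lambda-3^{1/2}/\xi)>0. \tag{13}$$

The ratio $\lambda\omega_1/\omega_2$ starts at 1. Each step multiplies it by $[(\mu-1)/(\mu-\lambda)]^2$, which is between 1 and $\exp[40\lambda/(3\xi)]$. For $j\le\xi/(20\lambda)=\gamma^2\xi/200$, the ratio is therefore in $[1,2]$. Then $\omega_2>1/5$, $1/5\le\lambda\omega_1\le2$, and

$$\psi(\hat e_j)\le(\omega_1+1/\lambda)^2/\omega_1\le7.2/\lambda<\gamma^2.$$

By Lemma 4, $\psi(\hat e_j)>\gamma^2$ for some $j\le N$.

Now let $f(y)=-y'Hy/2+(v'y)^3/3$ on a small ball about $x=0$. Start at the point where $\nabla f=\tau v$, with $\tau>0$ small. As $\tau\to0$, the errors in the first $N$ gradient steps, divided by $\tau$, converge to the $\hat e_j$. Thus the first acceptance occurs at an index $j$ with $\gamma^2\xi/200<j\le N$, and $d_j=\tau(\hat e_j+o(1))$.

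The gradient after the unit step is exactly $(v'd_j)^2v$. By Equation 13, it equals $\tau'v$, with $\tau'/\tau^2$ between two fixed positive constants. The argument therefore repeats. After $i$ acceptances, $\log(1/|e_t|)=O(2^i)$ and $t\ge i\gamma^2\xi/200$. The bound on the R-order follows. $\square$

### Rotation Instead of Replacement

Theorem 4 depends on use of the gradient itself after a rejection. Suppose instead that the candidate is rotated toward the gradient just enough to satisfy Equation 1, which is one of the choices of di Serafino et al. (2020). Let $H=\operatorname{diag}(1,\xi)$, let line searches be exact, and assume that $\gamma^2>1-\rho^2$.

Put $\phi=\arccos\gamma$ and $\beta=\pi/4+\phi/2$, so that $\xi>\tan^2\beta$. If the gradient has polar angle $\beta$, then the candidate has polar angle $\arctan(\xi^{-1}\tan\beta)<\pi/2-\beta=\beta-\phi$. It is rejected and rotated to angle $\pi/2-\beta$. The next gradient is nonzero and orthogonal to this direction, so that it lies on the line with angle $-\beta$. By symmetry, every candidate is rejected, and convergence is linear. For rotation, the Kantorovich bound thus cannot be relaxed.

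## Algorithm Selection

The same test has quite different costs for the two algorithms. For Newton-Raphson under the assumptions used here, any $\gamma\le3^{-1/2}$ preserves superlinear convergence, whatever $\xi$ and $\gamma_1$ may be. The price for $\gamma\le1/2$ is a delay of order at most $\gamma^2\xi$ between accepted steps.

For conjugate gradients, a fixed tolerance removes the square-root dependence on $\xi$. Gradient ascent has worst-case factor $\rho=\exp[-(2+o(1))/\xi]$, so that, for fixed $\gamma\le1/2$ and large $\xi$, the worst-case advantage of conjugate gradients is only $C/2$. For $\gamma=0.1$ and $p\ge8$, this ratio is about 12.4. In high dimensions, the order $\xi^{1/2}$ requires $\gamma=O(\xi^{-1/2})$.

Several cases are not settled here. They are the conjugate gradient constant for $\gamma>1/2$, the conjugate gradient rate with imperfect line searches, the rate for nonquadratic functions without the added restart rule, and the boundary case $\gamma=\Gamma$ for Newton-Raphson.

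## References

Akaike, H. (1959). On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. *Annals of the Institute of Statistical Mathematics*, *11*, 1–16.

Chan–Renous-Legoubin, R., & Royer, C. W. (2022). A nonlinear conjugate gradient method with complexity guarantees and its application to nonconvex regression. *EURO Journal on Computational Optimization*, *10*, 100044.

Chihara, T. S. (1978). *An introduction to orthogonal polynomials*. Gordon and Breach.

Cohen, A. I. (1972). Rate of convergence of several conjugate gradient algorithms. *SIAM Journal on Numerical Analysis*, *9*, 248–259.

Colbrook, M. J., Stepaniants, G., & Townsend, A. (2026). *A proof of the Forsythe conjecture for the two-step restarted conjugate gradient method*. arXiv:2608.02852.

Das Gupta, S., Freund, R. M., Sun, X. A., & Taylor, A. (2023). *Nonlinear conjugate gradient methods: Worst-case convergence rates via computer-assisted analyses*. arXiv:2301.01530.

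di Serafino, D., Toraldo, G., & Viola, M. (2020). *Using gradient directions to get global convergence of Newton-type methods*. arXiv:2004.00968.

Forsythe, G. E. (1968). On the asymptotic directions of the s-dimensional optimum gradient method. *Numerische Mathematik*, *11*, 57–76.

Haberman, S. J. (n.d.). *Maximization algorithms with imperfect line searches* [Manuscript]. Haberman Statistics.

Hestenes, M. R., & Stiefel, E. (1952). Methods of conjugate gradients for solving linear systems. *Journal of Research of the National Bureau of Standards*, *49*, 409–436.

Nocedal, J., & Wright, S. J. (1999). *Numerical optimization*. Springer.

Shanno, D. F. (1985). Globally convergent conjugate gradient algorithms. *Mathematical Programming*, *33*, 61–67.

Shewchuk, J. R. (1994). *An introduction to the conjugate gradient method without the agonizing pain* (Technical Report CMU-CS-94-125). Carnegie Mellon University.
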